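# NONDIFFERENTIABLE SYMMETRIC DUALITY FOR NONCONVEX KERNELS: A CLASSIFICATION OVER COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We formulate symmetric dual programs whose variables are compact sets, for kernels that are continuously differentiable apart from two support functions. Over compact convex constraint sets these programs have no duality gap, and their common value is taken at a Kuhn–Tucker point. No convexity or invexity of the kernel is assumed. For a fixed weight and under a coercivity condition, this gives weak, strong, converse and self duality for multiobjective programs over closed convex cones. The main theorem is a classification. Suppose that a rule selects a Kuhn–Tucker value for every such kernel on every product of finite-dimensional compact convex sets, is monotone, and is additive over independent problems. Then it is the min–max value of exactly one of the following theories: rational homology, homology modulo a prime, or a Morava K-theory.

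*2020 Mathematics Subject Classification*: 90C46, 90C29, 49J35, 55N22.

*Key words and phrases*: Symmetric duality, Nonconvex kernels, Cone constraints, Min–max selectors, Nilpotence theorem.

## 1. Introduction

Dorn [6] found a symmetric dual pair of quadratic programs. Dantzig, Eisenberg and Cottle [4] treated convex–concave kernels, and Bazaraa and Goode [2] replaced the orthants by convex cones. Much of the later work has sought to weaken the convexity and smoothness required. Mond and Weir [15] used pseudoconvexity, Mond and Schechter [14] added support functions, and Khurana [9] and Mishra and Lai [12] studied multiobjective programs under generalized cone-invexity. Kim, Lee and Lee [10] brought cones, support functions and several objectives together under second order pseudo-invexity.

These convexity hypotheses all turn a Kuhn–Tucker point into a saddle point. They leave open what remains of symmetric duality when there is no saddle point. The usual substitutes for a saddle value lose contact with the Kuhn–Tucker conditions. For $(x-y)^2$ on $[0,1]^2$, the only Kuhn–Tucker value is $0$, while the min–max value and the mixed-strategy value are both $1/4$.

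Critical point theory suggests optimizing over sets instead of points, as in the saddle point theorem of Rabinowitz [16] and the dual families of Ghoussoub [7]. For smooth unconstrained functions that are quadratic at infinity, homology with coefficients in a field selects a critical value; see Chaperon [3] and Viterbo [19]. Viterbo proved that this selector is additive and symmetric, and Wei [20] showed that it depends on the field. A related dependence on a prime occurs in the stable equilibria of Mertens [11]. Recently, Zhang [21] showed that min–max critical values are preserved by polarity and by DC duality. These works study particular constructions. We know of no earlier result that determines all selectors, even without constraints.

In this paper we make that determination. Section 3 carries the homological selector over to convex constraints and support functions in both variables. It yields the four duality theorems for data of the kind considered in [10], with a fixed weight and a coercivity condition in place of the invexity, Hessian and independence assumptions. Section 4 contains the main theorem. Over compact convex sets, the monotone additive selections of a Kuhn–Tucker value form an explicit countable list. There is one of characteristic zero, and one for each prime $\ell$ and each height $1\le j\le\infty$. Those of finite height are not given by ordinary homology over any field. The proof combines deformations of Kuhn–Tucker systems with the nilpotence theorem of Devinatz, Hopkins and Smith [5, 8]. Section 5 gives special cases.

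## 2. Preliminaries

Throughout, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty compact convex sets, with $n,m\ge0$, and $Z=X\times Y$. The variable $x$ minimizes and $y$ maximizes. The support function of a nonempty compact convex set $B$ is $s(\cdot|B)$.

**Definition 2.1.** A *kernel* is a function on $Z$ of the form
$$L(x,y)=f(x,y)+s(x|B)-s(y|D),\qquad f\in C^1(\mathbb R^{n+m}).$$
For $\xi=(x,y)$ and $\xi'=(x',y')$ in $Z$, put
$$\Delta(\xi,\xi')=\nabla_xf(\xi)^T(x'-x)+s(x'|B)-s(x|B)-\nabla_yf(\xi)^T(y'-y)+s(y'|D)-s(y|D).$$
The point $\xi$ is *stationary*, or a Kuhn–Tucker point, if $\Delta(\xi,\xi')\ge0$ for all $\xi'\in Z$. Then $L(\xi)$ is a *stationary value*.

Stationarity says that the derivatives of $L$ are nonnegative in feasible $x$-directions and nonpositive in feasible $y$-directions. It therefore depends only on the function $L$.

**Definition 2.2.** The *transpose* of $L$ is $L^\dagger(y,x)=-L(x,y)$ on $Y\times X$. For $A\subset Z$, put $A^\dagger=\{(y,x):(x,y)\in A\}$. The *direct sum* of $L$ and $L'$ is
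$$(L\oplus L')(x,x';y,y')=L(x,y)+L'(x',y')\quad\text{on }(X\times X')\times(Y\times Y').$$

**Definition 2.3.** A *value rule* assigns a number $c(L)$ to every kernel, for all $n,m,X,Y$, so that

- (V1) $L\le L'$ on $Z$ implies $c(L)\le c(L')$;
- (V2) $c(L)$ is a stationary value of $L$;
- (V3) $c(L\oplus L')=c(L)+c(L')$.

Symmetry need not be assumed, as the next lemma shows.

**Lemma 2.1.** *A value rule satisfies $|c(L)-c(L')|\le\max_Z|L-L'|$. It thus extends to all continuous functions on $Z$, and the extension satisfies (V1) and (V3). Moreover,*
$$\max_y\min_xL\le c(L)\le\min_x\max_yL,\qquad c(L^\dagger)=-c(L).\tag{1}$$

*Proof.* For a constant $a$ we have $(L+a)\oplus0=L\oplus a$. Hence $c(L+a)=c(L)+a$, and (V1) gives the Lipschitz bound. The extension exists because polynomials are dense.

Let $\tau:X\to Y$ be affine, $a=\min_xL(x,\tau x)$ and $\varepsilon>0$. For large $M$,
$$L\ge a-\varepsilon-M|y-\tau x|^2 .$$
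Every stationary point of the right side has $y=\tau x$. Thus $c(L)\ge a-\varepsilon$, and so $c(L)\ge\min_xL(x,\tau x)$. Similarly, $c(L)\le\max_yL(\tau y,y)$ for affine $\tau:Y\to X$.

Constant maps give the first part of (1). For the second part, apply both bounds to $L\oplus L^\dagger$, with the maps that interchange the factors of $X\times Y$ and $Y\times X$. This gives $c(L)+c(L^\dagger)=0$. ■

**Lemma 2.2.** *After an arbitrarily small change of $f$ in the $C^1$ norm on $Z$, a kernel has at most countably many stationary points.*

*Proof.* We may take $f$ to be a polynomial. Let $T=(\nabla_xf,-\nabla_yf)$. Let $\pi$ be the proximal map of $s(x|B)+s(y|D)$ restricted to $Z$. As with the normal map of Robinson [18], every stationary point of $L-a^Tx+b^Ty$ has the form $\pi(\theta)$, where
$$T(\pi\theta)+\theta-\pi\theta=(a,b).$$
The left side is a Lipschitz map of $\mathbb R^{n+m}$ into itself. By the area formula, almost all its fibres are countable. ■

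We now state the topology that we use. Let $\mathcal H$ consist of the following homology theories:

- $h^0$, rational homology;
- $h^{\ell,j}$, the $j$-th Morava K-theory at the prime $\ell$, for $1\le j<\infty$;
- $h^{\ell,\infty}$, homology modulo $\ell$.

The same list indexes the spectrum of the finite stable homotopy category [1]. We say that $h^0$ has characteristic $0$ and that $h^{\ell,j}$ has characteristic $\ell$. The groups of $h^{\ell,j}$ are annihilated by $\ell$.

Let $\pi^s_*$ denote stable homotopy, regarded as a homology theory on pairs. All theories are taken in their singular form, so they commute with increasing unions of open sets. For $h\in\mathcal H$, the Hurewicz map $\pi_*^s\to h_*$ is written $\mu\mapsto h(\mu)$. It is natural and preserves units and cross products. We need four facts; see [17] for background.

**(H1)** (Künneth theorem.) For $h\in\mathcal H$ and pairs with open subspaces, the cross product of two nonzero classes is nonzero.

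**(H2)** We have $h^0(\mu)=0$ if and only if $\mu$ has finite order. If $\mu$ has degree less than $2\ell^j-2$ and $h^{\ell,\infty}(\mu)=0$, then $h^{\ell,j}(\mu)=0$. The latter holds because the Hurewicz map factors through connective Morava K-theory, which agrees with homology modulo $\ell$ in these degrees.

**(H3)** (Nilpotence theorem, [8, Theorem 3].) If $h^0(\mu)=0$ and $h^{\ell,j}(\mu)=0$ for all $1\le j\le\infty$, then some power $\mu\times\cdots\times\mu$ vanishes after localization at $\ell$.

**(H4)** (Mitchell [13].) For each $\ell$ and $1\le j<\infty$, there is a finite complex whose reduced $h^{\ell,i}$-homology is zero for $i<j$ and nonzero for $i=j$.

**Definition 2.4.** Put $\Omega=X\times\mathbb R^m$, so that $\pi_m^s(\Omega,\Omega\setminus Z)\cong\mathbb Z$. For compact $F\subset Z$, let
$$\mu_F\in\pi^s_m(\Omega,\Omega\setminus F)$$
be the image of a generator. We call $F$ *$h$-essential* if $h(\mu_F)\ne0$.

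For $m\ge1$, the boundary isomorphism identifies $\mu_F$ with the reduced class in $\Omega\setminus F$ of a large sphere $\{x_0\}\times\{|y|=R\}$. So $F$ is essential when this sphere links it. The slices $X\times\{y\}$ are essential, the empty set is not, and compact supersets of essential sets are essential. Since $\mu_{F\times F'}=\pm\mu_F\times\mu_{F'}$, (H1) gives
$$F\times F'\text{ is $h$-essential}\iff F\text{ and }F'\text{ are $h$-essential}.\tag{2}$$

## 3. Homological Type Symmetric Duality

Put $L_i=f_i(x,y)+s(x|B_i)-s(y|D_i)$, $\mathbf L=(L_1,\dots,L_k)$ and $L_\lambda=\lambda^T\mathbf L$. Fix $h\in\mathcal H$. Our pair of programs is

$$\textbf{(HP)}\qquad\begin{aligned}&\text{Minimize}&&\mathbf L(x,y)\\&\text{subject to}&&A\subset Z\text{ compact},\quad A^\dagger\text{ is $h$-essential},\\&&&(x,y)\in A,\quad L_\lambda(x,y)=\max_AL_\lambda,\end{aligned}$$

$$\textbf{(HD)}\qquad\begin{aligned}&\text{Maximize}&&\mathbf L(u,v)\\&\text{subject to}&&F\subset Z\text{ compact},\quad F\text{ is $h$-essential},\\&&&(u,v)\in F,\quad L_\lambda(u,v)=\min_FL_\lambda,\end{aligned}$$

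where

(i) $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ is continuously differentiable, and $B_i,D_i$ are nonempty compact convex sets;

(ii) the ordering cone $K\supset\mathbb R_+^k$ is closed and convex, $K^*$ is its positive polar, and the weight $\lambda\in\operatorname{int}K^*$ is fixed, with $\sum\lambda_i=1$;

(iii) $X=\{x\in C_1:|x|\le R\}$ and $Y=\{y\in C_2:|y|\le R\}$, for closed convex cones $C_1,C_2$;

(iv) the radius $R>0$ satisfies the coercivity condition
$$\sum_{i}\lambda_i\big[x^T\nabla_xf_i-y^T\nabla_yf_i+s(x|B_i)+s(y|D_i)\big]>0\quad\text{if }(x,y)\in Z,\ \max(|x|,|y|)=R.\tag{3}$$

For example, (3) holds for all large $R$ when $\lambda^Tf$ is a strongly convex–concave $C^1$ function plus any $C^1$ function with bounded gradient.

We call a feasible solution *optimal* if it optimizes $L_\lambda$. An optimal solution is $K$-efficient, because $\lambda\in\operatorname{int}K^*$.

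We call $(x,y)\in C_1\times C_2$ a *joint solution* if there are $z_i\in B_i$ and $w_i\in D_i$ such that
$$\begin{gathered}a:=\sum_i\lambda_i(\nabla_xf_i+z_i)\in C_1^*,\qquad b:=\sum_i\lambda_i(\nabla_yf_i-w_i)\in-C_2^*,\\ x^Ta=y^Tb=0,\qquad x^Tz_i=s(x|B_i),\qquad y^Tw_i=s(y|D_i).\end{gathered}\tag{4}$$
With the second order vectors set to zero, such a point is feasible for all four programs (MP), (MD), (WP), (WD) of [10]. All four objective vectors then equal $\mathbf L(x,y)$.

The first three results concern arbitrary compact convex $X$ and $Y$. For a continuous function $L$ on $Z$, define
$$c_h(L)=\sup\{\min_FL:\ F\text{ is $h$-essential}\}.$$

**Lemma 3.1.** *The set $F_a=\{\xi\in Z:L(\xi)\ge a\}$ is $h$-essential if and only if $a\le c_h(L)$.*

*Proof.* Only the case $a=c_h(L)$ needs an argument. The open set $\Omega\setminus F_a$ is the increasing union of the sets $\Omega\setminus F_b$ with $b<a$. If $h(\mu_{F_a})$ were zero, then $h(\mu_{F_b})$ would be zero for some $b<a$. This contradicts the definition of $c_h(L)$. ■

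**Lemma 3.2.** *Let $L$ be a kernel, let $F$ be $h$-essential, and let $S\subset Z$ be a compact set without stationary points. Then there is an $h$-essential set $F'$ such that each $\xi\in F'$ either lies in $F\setminus S$ or satisfies $L(\xi)>\min_FL$.*

*Proof.* The function $\Delta$ is continuous, and it is convex in its second argument. A partition of unity therefore gives $\delta>0$ and a continuous map $\xi\mapsto\xi'=(x',y')$ of $Z$ into itself with $\Delta(\xi,\xi')<-\delta$ on $S$. Put
$$\chi(\xi)=\max\{0,-\Delta(\xi,\xi')-\delta\}.$$
Extend $\chi$ and $\xi'$ to $\Omega$ by composing with the nearest point projection onto $Z$. For small $t\ge0$, define
$$\Phi_t(\xi)=(\hat x,\hat y)=\big(x+r(x'-x),\ y-r(y'-y)\big),\qquad r=t\chi(\xi)\le1.$$

We have $\hat x\in X$ and $y=(\hat y+ry')/(1+r)$. Thus $\hat y\in Y$ implies $y\in Y$. So $\Phi_t$ is a homotopy of self-maps of $(\Omega,\Omega\setminus Z)$ that starts at the identity.

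By convexity,
$$s(\hat x|B)-s(x|B)\le r[s(x'|B)-s(x|B)],\qquad s(y|D)-s(\hat y|D)\le r[s(y'|D)-s(y|D)].$$
Hence, whenever $\Phi_t(\xi)\in Z$,
$$L(\Phi_t\xi)-L(\xi)\le r\Delta(\xi,\xi')+o(r),$$
uniformly in $\xi$. Since $\Delta(\xi,\xi')<-\delta$ wherever $\chi>0$, we can fix $t>0$ so that this difference is negative wherever $\chi>0$.

Let $F'=\Phi_t^{-1}(F)$, which is a compact subset of $Z$. The map $\Phi_t$ carries $\mu_{F'}$ to $\mu_F$, so $F'$ is essential. Take $\xi\in F'$. If $\chi(\xi)=0$, then $\xi\in F\setminus S$. Otherwise $L(\xi)>L(\Phi_t\xi)\ge\min_FL$. ■

**Theorem 3.1.** *For every $h\in\mathcal H$, the map $c_h$ is a value rule. For every continuous $L$ on $Z$,*
$$\min_{A^\dagger\ h\text{-essential}}\ \max_AL\;=\;c_h(L)\;=\;\max_{F\ h\text{-essential}}\ \min_FL.\tag{5}$$

*Proof.* Property (V1) is clear.

For (V2), let $L$ be a kernel and $a=c_h(L)$. Suppose that $S=\{L=a\}$ contains no stationary point. Lemma 3.2, applied to $F_a$, gives a compact essential set on which $L>a$. This is impossible.

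By (2), $c_h(L\oplus L')\ge c_h(L)+c_h(L')$. For the reverse inequality, let $a>c_h(L)$ and $a'>c_h(L')$. Put $U=\Omega\setminus F_a$ and $U'=\Omega'\setminus F'_{a'}$. By the exact sequence of a triple, $h(\mu_Z)$ comes from $h_m(U,\Omega\setminus Z)$, and likewise for $h(\mu_{Z'})$. Taking cross products shows that $h(\mu_{Z\times Z'})$ comes from a pair with total space $U\times U'$. This space is disjoint from $\{L\oplus L'\ge a+a'\}$, so that set is not essential. This proves (V3).

The second equality in (5) follows from Lemma 3.1. Applied to $L^\dagger$, it shows that the left side of (5) equals $-c_h(L^\dagger)$. Since $c_h$ is continuous in the uniform norm, (1) holds for all continuous $L$ and gives the first equality. ■

We now return to (HP) and (HD), under assumptions (i)–(iv).

**Theorem 3.2.** (Weak Duality). *If $(A,x,y)$ is feasible for* (HP) *and $(F,u,v)$ is feasible for* (HD)*, then $A\cap F\neq\emptyset$ and*
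$$\mathbf L(u,v)-\mathbf L(x,y)\notin K\setminus\{0\}.$$

*Proof.* Apply (5) to $\operatorname{dist}(\cdot,A)$. It gives $\min_F\operatorname{dist}(\cdot,A)\le0$, so the two sets meet. Hence $L_\lambda(u,v)\le L_\lambda(x,y)$. The conclusion follows because $\lambda$ is positive on $K\setminus\{0\}$. ■

**Theorem 3.3.** (Strong Duality). *Both programs have optimal solutions. Let $A$ be the set in any optimal solution of* (HP)*. Then there are a set $F$ and a joint solution $(\bar x,\bar y)\in A\cap F$ such that $(A,\bar x,\bar y)$ and $(F,\bar x,\bar y)$ are optimal for* (HP) *and* (HD)*, with the same objective vector. The set of any optimal solution of* (HD) *may serve as $F$.*

*Proof.* Optimal solutions exist by (5). If $A$ and $F$ are optimal, then
$$\max_AL_\lambda=\min_FL_\lambda=c_h(L_\lambda).$$
Suppose that $S=A\cap F$ contains no stationary point of $L_\lambda$. Lemma 3.2 then gives an essential set disjoint from $A$, contrary to Theorem 3.2. So there is a stationary point $\bar\xi=(\bar x,\bar y)\in A\cap F$, and $L_\lambda(\bar\xi)=c_h(L_\lambda)$.

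The left side of (3) at $\bar\xi$ equals $-\Delta(\bar\xi,0)$, which is nonpositive. Therefore $|\bar x|<R$ and $|\bar y|<R$. It follows that $\bar x$ minimizes the convex function
$$x\mapsto\sum_i\lambda_i[\nabla_xf_i(\bar\xi)^Tx+s(x|B_i)]$$
over the whole cone $C_1$. The subdifferential sum rule gives the vectors $z_i$ of (4). The same argument in $y$ gives the vectors $w_i$. ■

**Theorem 3.4.** (Converse Duality). *Let $F$ be the set in any optimal solution of* (HD)*. Then $F$ contains a joint solution that is optimal for* (HD) *and, with a suitable set $A$, for* (HP).

*Proof.* Apply Theorem 3.3 to $F$ and any optimal $A$. ■

**Theorem 3.5.** (Self Duality). *Suppose that $m=n\ge1$, $C_1=C_2$, $B_i=D_i$ and $f(x,y)=-f(y,x)$. Then* (HD)*, written as a minimization, is* (HP)*. Both programs are solved at a joint solution $(\bar x,\bar x)$ with objective vector $0$.*

*Proof.* The first claim follows from $L_i^\dagger=L_i$. The map $(x,y)\mapsto y-x$ sends the complement of the diagonal into $\mathbb R^m\setminus\{0\}$ and has degree one on a large sphere. So the diagonal is essential, and it is its own transpose. Since $\mathbf L$ vanishes on it, the diagonal is optimal for both programs by (5). Now apply Theorem 3.3. ■

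**Remark 3.1.** If (3) holds for all $R\in[R_0,R_1]$, then $c_h(L_\lambda)$ is the same for all these radii. Indeed, (3) survives small $C^1$ changes, so by Lemma 2.2 we may assume that there are only countably many stationary points for the radius $R_1$. By (3), these include the stationary points for every radius in the interval. Rescaling shows that the value is continuous in $R$. It lies in a countable set, so it is constant.

## 4. Classification of Symmetric Dualities

Consider any duality scheme in which the primal minimizes $\max_AL$ over one family of sets and the dual maximizes $\min_FL$ over another. The families may depend on $X$ and $Y$, but not on $L$. Suppose that they are closed under Cartesian products, and that the two optimal values always coincide and are stationary. Then the common value is a value rule, since primal products give one inequality in (V3) and dual products give the other. The next theorem thus determines the values of all such schemes.

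**Theorem 4.1.** (Classification). *Every value rule equals $c_h$ for exactly one $h\in\mathcal H$. Any two different rules differ on some polynomial kernel on a product of two balls.*

For the proof, fix a value rule $c$.

**Definition 4.1.** A nonempty compact set $F\subset Z$ is *$c$-essential* if $c(G)\ge\min_FG$ for every continuous $G$ on $Z$.

**Lemma 4.1.** *For every continuous $L$, the set $\{L\ge c(L)\}$ is $c$-essential. A product of two $c$-essential sets is $c$-essential.*

*Proof.* We first prove that
$$c(\chi\circ L)=\chi(c(L))\quad\text{for all continuous nondecreasing }\chi:\mathbb R\to\mathbb R.\tag{6}$$
By Lemmas 2.1 and 2.2, we may assume that $L$ is smooth with countably many stationary points, and that $\chi$ is a diffeomorphism with $\chi'>0$. Put $\chi_t=(1-t)\,\mathrm{id}+t\chi$. The kernels $\chi_t\circ L$ all have the same stationary points. So $\chi_t^{-1}(c(\chi_t\circ L))$ is a continuous function of $t\in[0,1]$ with values in a countable set. It is constant, which proves (6).

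Now let $a=c(L)$ and $F=\{L\ge a\}$, which is nonempty by (1). Let $G$ be continuous, $g=\min_FG$ and $\varepsilon>0$. By compactness, $G>g-\varepsilon$ on $\{L\ge a-\delta\}$ for some $\delta>0$. Choose a continuous nondecreasing $\chi$ with
$$\chi=g-\varepsilon\ \text{ on }[a,\infty),\qquad \chi\le\min_ZG\ \text{ on }(-\infty,a-\delta].$$
Then $\chi\circ L\le G$, and (6) gives $c(G)\ge g-\varepsilon$. So $F$ is $c$-essential.

Finally, let $F$ and $F'$ be $c$-essential, and let $G$ be continuous on $Z\times Z'$. For large $M$,
$$G(\xi,\xi')\ge\min_{F\times F'}G-\varepsilon-M\operatorname{dist}(\xi,F)-M\operatorname{dist}(\xi',F').$$
By (V1) and (V3), $c(G)\ge\min_{F\times F'}G-\varepsilon$. ■

The axioms do not directly compare different constraint sets. The next lemma supplies the comparison that we need.

**Lemma 4.2.** *Let $W\supset Y$ be a closed ball centred at $0$, and let $G$ be continuous on $X\times W$. Then $c(G|_{X\times Y})\le c(G)$.*

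*Proof.* By approximation, we may assume that $G$ is a polynomial whose restriction to $X\times Y$ has countably many stationary points; the proof of Lemma 2.2 needs only a small linear perturbation. On $X\times(Y\times W)$, consider
$$H_t(x;y,y')=G(x,y)-M|y'-ty|^2,\qquad0\le t\le1.$$
At a stationary point we have $y'=ty$, and $(x,y)$ is then stationary for $G|_{X\times Y}$. So $c(H_t)$ is continuous and takes countably many values. Hence, by (V3),
$$c(H_1)=c(H_0)=c(G|_{X\times Y}).$$
For large $M$ we have $H_1\le\varepsilon+G(x,y')$. The right side is the direct sum of the constant $\varepsilon$ on $\mathbb R^0\times Y$ and $G$. Therefore $c(H_1)\le\varepsilon+c(G)$. ■

**Lemma 4.3.** *If $F$ is $c$-essential, then $\mu_F\ne0$.*

*Proof.* Suppose that $\mu_F=0$. The one-point problem with $X=\mathbb R^0$ and $Y=\{0\}\subset\mathbb R^N$ has its point as a $c$-essential set. By Lemma 4.1, we may therefore replace $Y$ and $F$ by $Y\times\{0\}$ and $F\times\{0\}$. In particular, we may assume $m\ge1$.

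*Step 1: a surface that avoids $F$.* Fix $x_0\in X$ and $R>\max_Y|y|$, and put $U=\Omega\setminus F$. The map
$$\iota:S^{m-1}\to U,\qquad\iota(\omega)=(x_0,R\omega),$$
is stably null-homotopic. So for some $N$ its $N$-fold suspension
$$\iota*\mathrm{id}:S^{m-1}*S^{N-1}\to U*S^{N-1}$$
is null-homotopic, where $*$ denotes the join. Compose it with
$$[\xi,\theta,t]\longmapsto\big((1-t)\xi+t(x_0,0),\ tR\theta\big)\in(\Omega\times\mathbb R^N)\setminus(F\times\{0\}).$$
The composite is a homeomorphism onto $\{x_0\}\times\partial Q$, where $Q=\{(y,y'):|y|+|y'|\le R\}$. Hence the map $w\mapsto(x_0,w)$ on $\partial Q$ extends over $Q$ without meeting $F\times\{0\}$. Outside $Q$ we keep the formula $w\mapsto(x_0,w)$.

Rename $F\times\{0\}$ as $F$, $Y\times\{0\}$ as $Y$, and $m+N$ as $m$. We have obtained a continuous map
$$\sigma=(\sigma_1,\sigma_2):\mathbb R^m\to\Omega\setminus F,\qquad\sigma(w)=(x_0,w)\text{ for large }|w|.$$
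Convolution with an even mollifier of small support preserves these properties, because $X$ is convex. So we may assume that $\sigma$ is smooth. Enlarge $R$ so that $\sigma(w)=(x_0,w)$ for $|w|\ge R$ and $|\sigma_2(w)|\le R$ for $|w|\le R$. Let $W$ be the ball of radius $R+1$ centred at $0$.

*Step 2: a gap in the stationary values.* Put $\tau_t(w)=(1-t)w+t\sigma_2(w)$. On $(X\times W)\times W$, define
$$G_t(x,w;y)=|x-\sigma_1(w)|^2+|y-\tau_t(w)|^2,\qquad 0\le t\le 1,$$
where $x$ and $w$ minimize. At a stationary point we have $x=\sigma_1(w)$, so the first term and its gradient vanish. If $\tau_t$ is the identity near $w$, then stationarity in the direction $y-w$ forces $w=y$, and the value is $0$. In particular, $c(G_0)=0$.

Suppose that a stationary value of $G_t$ lies in $(0,1)$. The gradient in $y$ is then nonzero, so $|y|=R+1$. Thus $|\tau_t(w)|>R$, which forces $|w|>R$. But then $\tau_t$ is the identity near $w$ and the value is $0$, a contradiction.

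So $c(G_t)\in\{0\}\cup[1,\infty)$ for all $t$. By continuity, $c(G_1)=0$.

*Step 3: the contradiction.* Let $G(x,y)=\min_{w\in W}G_1(x,w;y)$ on $X\times W$. With the zero kernel on $W\times\mathbb R^0$ we have $G\oplus0\le G_1$. Hence $c(G)\le0$, and Lemma 4.2 gives $c(G|_Z)\le0$. But $G$ is the squared distance to $\sigma(W)$, so $\min_FG>0$. This contradicts the $c$-essentiality of $F$. ■

*Proof of Theorem 4.1.* **Existence of $h$.** We claim that, for some $h\in\mathcal H$, every $c$-essential set is $h$-essential. Suppose not. For each $h$, choose a $c$-essential set $F_h$ with $h(\mu_{F_h})=0$.

By (H2), the class of $F_{h^0}$ has finite order. So this set is inessential for every theory whose characteristic lies outside a certain finite set of primes. For each prime $\ell$ in that set, (H2) shows that $F_{h^{\ell,\infty}}$ is inessential for all but finitely many of the theories $h^{\ell,j}$. Only finitely many theories $h$ remain, and for each of them we take $F_h$.

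Let $F$ be the product of these finitely many sets. It is $c$-essential by Lemma 4.1. By (2),
$$h(\mu_F)=0\quad\text{for all }h\in\mathcal H.$$
In particular, $\mu_F$ has some finite order $d$. By (H3), for large $N$ the class $\mu_{F^N}=\pm\mu_F\times\cdots\times\mu_F$ vanishes after localization at each prime dividing $d$. It is also annihilated by $d$, so it is zero. But $F^N$ is $c$-essential, which contradicts Lemma 4.3. The claim follows.

For this $h$, the set $\{L\ge c(L)\}$ is $h$-essential by Lemma 4.1. Thus $c(L)\le c_h(L)$ for every $L$. Apply this to $L^\dagger$ and use (1) for both rules. We get $c(L)\ge c_h(L)$, so $c=c_h$.

**Uniqueness of $h$.** Let $h\ne h'$. There is a finite complex $P$ whose reduced homology vanishes for exactly one of the two theories:

- If the characteristics differ, take the Moore space $S^1\cup_\ell e^2$, where $\ell$ is a nonzero one of the two characteristics.
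- For $h^{\ell,i}$ and $h^{\ell,j}$ with $i<j<\infty$, use (H4).
- For $h^{\ell,i}$ and $h^{\ell,\infty}$, use (H4) with $j=i+1$. This complex has nonzero reduced homology modulo $\ell$, by the Atiyah–Hirzebruch spectral sequence.

Spanier–Whitehead duality gives a finite complex $P'$ and a duality map $\iota:S^{m-1}\to V$, where $V\subset\mathbb R^n$ is a compact polyhedron homotopy equivalent to $P\wedge P'$. The class $h(\iota)$ is adjoint to the unit map $P\to h\wedge P$. So it vanishes exactly when $\tilde h_*(P)=0$. Thus exactly one of $h(\iota)$ and $h'(\iota)$ is zero.

Let $X$ be a ball centred at $0$ that contains $V$, and let $Y$ be the unit ball of $\mathbb R^m$. Consider the closed subset of $\Omega$
$$\Gamma=(V\times\{0\})\ \cup\ \{((1-t)\iota(\omega),t\omega):\omega\in S^{m-1},\ 0\le t\le1\}\ \cup\ (X\times\{|y|\ge1\}).$$
The formulas $\rho(x,0)=x$ and $\rho(x,y)=\iota(y/|y|)$ for $y\neq0$ define a continuous map $\rho:\Gamma\to V$. Since $V$ is an absolute neighbourhood retract, $\rho$ extends to an open set $U\supset\Gamma$ of $\Omega$.

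Put $F=\Omega\setminus U$, which is a compact subset of $Z$. Within $\Gamma$, a large sphere is homotopic to $\iota$, viewed as a map into $V\times\{0\}$. Also, $V\times\{0\}$ is a retract of $U$. Hence $F$ is essential for exactly one of $h$ and $h'$.

By Lemma 3.1, one of the two rules gives $-\operatorname{dist}(\cdot,F)$ the value $0$, and the other gives it a negative value. The rules therefore also differ on any sufficiently close polynomial. ■

## 5. Special Cases

**(1) Pseudo-invex kernels.** Suppose that the hypotheses of [10, Theorem 3.1] hold at a joint solution $(\bar x,\bar y)\in Z$, for all comparison points in $C_1$ and $C_2$. With $a$ as in (4),
$$\eta_1(x,\bar x)^Ta=(\eta_1(x,\bar x)+\bar x)^Ta\ge0.$$
Pseudo-invexity then gives $L_\lambda(x,\bar y)\ge L_\lambda(\bar x,\bar y)$, and the argument in $y$ is the same. So $(\bar x,\bar y)$ is a saddle point. By (1), all rules agree, and the slices $\{\bar x\}\times Y$ and $X\times\{\bar y\}$ are optimal. This is why points suffice in the classical theory.

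**(2) A scalar variable.** If $\min(n,m)\le1$, then all rules agree on every kernel. For $m=0$ this follows from (1). For $m=1$, a set $F$ is essential exactly when the two ends of $\Omega$ lie in different components of $\Omega\setminus F$, and this does not depend on $h$. The cases $n\le1$ follow by transposition.

**(3) Two planar variables.** Let $X=Y$ be the unit disc in $\mathbb C$, let $\ell$ be a prime, and let $L(x,y)=-|y^\ell-x|^2$. Then
$$c_h(L)=\begin{cases}-1&\text{if $h$ has characteristic }\ell,\\ \ \ \,0&\text{otherwise.}\end{cases}$$
To see this, note that $y\mapsto y^\ell$ is a local diffeomorphism of the disc away from $0$. So a stationary point with $y^\ell\ne x$ has $y=0$, and then $|x|=1$. The stationary values are therefore $0$ and $-1$. It remains to decide when $F=\{y^\ell=x\}$ is essential.

The map $y^\ell-x$ has degree $\ell$ on a large circle, so $F$ is essential in every characteristic other than $\ell$. In the fibre $x=1$, the large circle is a product of $\ell$ loops, one around each root of unity. These loops are freely homotopic in $\Omega\setminus F$, through the rotations $(x,y)\mapsto(e^{i\ell\theta}x,e^{i\theta}y)$. So the class of the circle is divisible by $\ell$, and it vanishes in characteristic $\ell$.

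Thus the bound in case (2) is sharp, and the characteristic of a value rule can be read off from these polynomials.

**(4) Large heights.** If $2\ell^j-2>\max(n,m)$, then $h^{\ell,j}$ and $h^{\ell,\infty}$ give the same values on $Z$. One inequality follows from (H2), and the other from (H2) applied to $L^\dagger$.

**(5) Cone constraints.** Different rules already differ on pairs (HP), (HD) with $k=1$, $C_1=\mathbb R^n$ and $C_2=\mathbb R^m$. Let $L$ be a polynomial on balls $X,Y$ centred at $0$. On fixed larger balls of radius $R$, put
$$L_M=L+M\operatorname{dist}(x,X)^2-M\operatorname{dist}(y,Y)^2 .$$
Condition (3) holds for large $M$. Let $\pi_X$ be the projection onto $X$. The preimage of an essential set under $(x,y)\mapsto(\pi_Xx,y)$ is essential, so $\liminf_{M\to\infty}c_h(L_M)\ge c_h(L)$. The same bound for $L^\dagger$ shows that $c_h(L_M)\to c_h(L)$. The assertion now follows from Theorem 4.1.
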